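\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Hierarchical Simple Games with Many Levels Need Large Alphabets in Every Ideal Secret Sharing Scheme, Linear or Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disjunctive and conjunctive hierarchical simple games, like $k$-out-of-$n$ games, have ideal secret sharing schemes. For a $k$-out-of-$n$ game an alphabet of about $n$ letters is enough, whereas the general constructions for hierarchical games use exponentially large fields. We show that large alphabets cannot be avoided, even by nonlinear schemes. Every ideal scheme for every hierarchical game with $m$ distinct levels of non-dummy players has an alphabet of size at least $\exp(c(m/\ln m)^{1/3})$, where $c>0$ is an absolute constant. For each fixed $\alpha$, certain games with $n$ players and only $O(\alpha\log(2\alpha))$ levels need $\Omega(n^\alpha)$ letters. For certain ideal complete games the lower bound rises to $\exp(c\sqrt n)$. The proofs use entropy and second moments, and assume no algebraic structure on the shares.
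\end{abstract}

\section{Introduction}

An organisation that guards a master key rarely trusts all its members equally. It may wish the key to be available to any two directors, to any three people of the rank of manager or above, and to any four employees at all. A secret sharing scheme enforces such a rule by giving each member a share. The scheme is \emph{ideal} if the shares come from an alphabet no larger than the set of possible secrets. Ideality fixes the ratio between the length of a share and the length of the secret. It does not say how long they both have to be.

Rules of this kind were introduced by \citet{Simmons} and are now called disjunctive hierarchical games. Their conjunctive counterparts are due to \citet{Tassa}. Much of their appeal is that they are ideal \citep{Brickell,Tassa}, as are the $k$-out-of-$n$ games of \citet{Shamir}. As voting rules, however, they quickly move away from $k$-out-of-$n$ games when levels are added. A weighted hierarchical game has at most two nontrivial levels \citep{BTW,GHS}, and \citet{HS} showed that a roughly weighted one has at most three. It is natural to ask whether the number of levels is also limited by the resource that matters in secret sharing. How many levels can a hierarchical game have if it is realised ideally over an alphabet of $q$ letters?

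Shamir's scheme works over any field with more than $n$ elements. The general constructions for hierarchical games \citep{Brickell,Tassa,CTL,Padro} use fields of at least exponential size in the worst case, and the search for smaller fields has a long history; see \citet{BPWX} and \citet{Padro}. In the language of tree codes, \citet{Pudlak} conjectured that fields of polynomial size suffice for the matroids underlying these games. Lower bounds on the field size are known for some related linear codes, such as maximally recoverable codes \citep{GGY} and convolutional codes with a maximum distance profile \citep{ZChen,MDP}. But an ideal scheme need not come from vectors over a field, and some ideal schemes cannot be replaced by ones that do \citep{SA}. To our knowledge, the only lower bounds available for arbitrary ideal schemes for hierarchical games are those inherited from $k$-out-of-$n$ games \citep{KGH,BGK}. These are at most linear in the number of players.

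This paper proves lower bounds for all ideal schemes. Our main result, Theorem~\ref{main}, says that a hierarchical game of either kind with $m$ distinct levels of non-dummy players needs
\[
q\ \ge\ \exp\bigl(c\,(m/\ln m)^{1/3}\bigr),
\]
whatever its thresholds and level sizes are. Thus secrets of $\ell$ bits support at most $O(\ell^3\log \ell)$ levels. They do support $\lfloor\ell/2\rfloor$ levels, so the number of levels is determined up to a polynomial. Theorem~\ref{wide} shows that a bounded number of sufficiently wide levels already forces any prescribed power of the number of players. Theorem~\ref{complete} gives the bound $\exp(c\sqrt n)$ for some $n$-player games in the larger class of ideal complete games, which was characterised by \citet{FP}.

The main tool is an entropy inequality for random transversals (Lemma~\ref{transversal}). It was suggested by the joints theorem of \citet{GK} and by the entropy arguments of \citet{CY}, although neither is used. We apply it level by level, with the chain rule used as in communication complexity \citep{BJKS}. The proof of Theorem~\ref{complete} adapts the random hyperplane argument of \citet{GGY} to codes without linear structure.

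\section{Preliminaries}

\subsection{Simple Games and Hierarchical Games}

A \emph{simple game} $G=(P,W)$ consists of a finite set $P$ of players and a family $W$ of \emph{winning} coalitions which is closed under taking supersets. The remaining coalitions are \emph{losing}. We assume that $P$ is winning and $\emptyset$ is losing. A \emph{dummy} is a player who lies in no minimal winning coalition. A game is \emph{complete} if its players can be ordered so that a winning coalition remains winning when a member is replaced by an earlier non-member. A coalition wins in the \emph{dual} game $G^*$ when its complement loses in $G$.

\begin{definition}
Let $P$ be partitioned into sets $P_1,\dots,P_m$ of sizes $n_1,\dots,n_m$, and let $k_1,\dots,k_m$ be positive integers. A coalition $A$ wins in the \emph{disjunctive hierarchical game} $H_\exists(\mathbf n,\mathbf k)$ if
\[
|A\cap(P_1\cup\dots\cup P_i)|\ge k_i
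\]
for some $i$. It wins in the \emph{conjunctive hierarchical game} $H_\forall(\mathbf n,\mathbf k)$ if this holds for all $i$. In either case put
\begin{equation}\label{rs}
r_1=k_1,\quad s_1=n_1+1-k_1,\qquad r_i=k_i-k_{i-1},\quad s_i=n_i-r_i\quad(1<i\le m).
\end{equation}
We speak of an \emph{$m$-level game} if these $2m$ numbers are all positive. The smallest of them is the \emph{width} of the game.
\end{definition}

Positivity only excludes redundant descriptions. Once its dummies are discarded, every hierarchical game is an $m$-level game, where $m$ is the number of classes of interchangeable players \citep{GHS}. Taking complements shows that $H_\forall(\mathbf n,\mathbf k)$ is the dual of $H_\exists(\mathbf n,\mathbf k^*)$, where $k_i^*=n_1+\dots+n_i-k_i+1$. Passing from $\mathbf k$ to $\mathbf k^*$ exchanges $r_i$ and $s_i$ for every $i$.

\subsection{Ideal Schemes, Matroids and Codes}

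\begin{definition}
An \emph{ideal scheme with alphabet size $q\ge2$} for a game $G$ is a family of jointly distributed random variables, consisting of a secret and a share for each player, such that:
\begin{enumerate}
\item[(i)] the secret takes exactly $q$ values, and each share takes at most $q$ values;
\item[(ii)] the shares of a winning coalition determine the secret;
\item[(iii)] the shares of a losing coalition are jointly independent of the secret.
\end{enumerate}
A game which has such a scheme is \emph{ideal}, and $q(G)$ denotes the least possible $q$.
\end{definition}

We use the matroid terminology of \citet{Oxley} and write $\rk$ for rank. The \emph{port at $0$} of a matroid on $P\cup\{0\}$ is the game on $P$ in which $A$ wins when $\rk(A\cup\{0\})=\rk(A)$. The port of the dual matroid is the dual game.

Throughout, $Q$ is a set of $q\ge2$ letters. For a word $x\in Q^E$ and a set $A\subseteq E$ we write $x_A$ for the restriction of $x$ to $A$. For $\C\subseteq Q^E$ we put $\C_A=\{x_A:x\in\C\}$.

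\begin{definition}
A \emph{$q$-ary code} for a matroid on $E$ is a set $\C\subseteq Q^E$ such that $|\C_A|=q^{\rk(A)}$ for all $A\subseteq E$.
\end{definition}

These are the almost affine codes of \citet{SA}. The first sentence of the next theorem is due to \citet{BD}. The second is Lehman's theorem \citep[Theorem 4.3.3]{Oxley}.

\begin{theorem}\label{BDthm}
If a game $G$ without dummies has an ideal scheme with alphabet size $q$, then the support of the scheme is, after renaming letters, a $q$-ary code for a connected matroid on $P\cup\{0\}$ whose port at $0$ is $G$. A connected matroid is determined by its port at any one element.
\end{theorem}

Let $X$ be a uniformly random word of a $q$-ary code $\C$. Restriction to a basis $B$ is a bijection from $\C$ onto $Q^B$. Hence $X_A$ is uniform on $Q^A$ when $A$ is independent. For an arbitrary $A$, restriction from $\C_A$ to a maximal independent subset of $A$ is injective, by counting. So $X_A$ is always uniform on $\C_A$, and its entropy is
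\begin{equation}\label{entropy}
H(X_A)=\rk(A)\ln q .
\end{equation}
In particular, $X_A$ and $X_B$ are independent whenever $\rk(A\cup B)=\rk(A)+\rk(B)$.

If a matroid has a $q$-ary code, then so do all its minors. To delete an element we erase its coordinate. To contract an element which is not a loop, we first keep only the words having a fixed letter in that coordinate.

\subsection{Entropy}

All random variables are finite and all logarithms are natural. We write $I(\,\cdot\,;\,\cdot\,)$ for mutual information and $\KL(\mu\|\nu)$ for relative entropy, and use the chain rule and the data processing inequality freely. If $f\ge0$ is positive on the support of $\mu$, then Jensen's inequality gives the standard bound
\begin{equation}\label{DV}
\KL(\mu\|\nu)\ \ge\ \E_\mu\ln f-\ln\E_\nu f .
\end{equation}

\section{Ideal Schemes for Hierarchical Games. First Results}

\subsection{Nested Matroids and Their Minors}

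The facts in this subsection are known \citep{BdM,Mo}. We include the short proofs.

Let $\mathbf r$ and $\mathbf s$ be vectors of $m$ nonnegative integers, and let $E_1,\dots,E_m$ be disjoint sets, called \emph{levels}, with $|E_i|=r_i+s_i$. We write $E_{\le i}$, $E_{<i}$ and $E_{>i}$ for the corresponding unions. The \emph{nested matroid} $N(\mathbf r,\mathbf s)$ has as its independent sets those $A$ for which
\begin{equation}\label{nested}
|A\cap E_{\le i}|\le r_1+\dots+r_i\qquad(i=1,\dots,m).
\end{equation}
Its rank function is
\begin{equation}\label{rank}
\rk(A)=\min_{0\le i\le m}\bigl(r_1+\dots+r_i+|A\cap E_{>i}|\bigr).
\end{equation}
As with games, we call it an \emph{$m$-level} nested matroid if all $r_i$ and $s_i$ are positive, and their minimum is its \emph{width}.

\begin{lemma}\label{minors}
Let $M=N(\mathbf r,\mathbf s)$ be an $m$-level nested matroid.
\begin{enumerate}
\item[(a)] $M$ is connected, and its dual is an $m$-level nested matroid of the same width.
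\item[(b)] If $0\le r_i'\le r_i$ and $0\le s_i'\le s_i$ for all $i$, then $N(\mathbf r',\mathbf s')$ is a minor of $M$.
\item[(c)] Every nested matroid with at most $m$ elements is isomorphic to a minor of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $r_j$ elements from each level $j<i$ and $r_i+1$ elements from level $i$. They form a circuit. Such circuits join a fixed element of $E_1$ to every other element, so $M$ is connected. A set $A$ of size $s_1+\dots+s_m$ is the complement of a basis exactly when $|A\cap E_{>i}|\le s_{i+1}+\dots+s_m$ for all $i$. So the dual is obtained by reversing the order of the levels and exchanging $\mathbf r$ with $\mathbf s$.

(b) By \eqref{nested}, deleting an element of $E_i$ lowers a positive $s_i$ by one, and contracting an element of $E_i$ lowers a positive $r_i$ by one.

(c) To produce a level with parameters $(r',s')$, use (b) to reduce $r'$ consecutive levels to parameters $(1,0)$ and the next $s'$ levels to parameters $(0,1)$. Within this group, the inequalities \eqref{nested} at levels of the first kind follow from the inequality preceding the group. Those at levels of the second kind follow from the last inequality of the group. The group therefore acts as a single level. We do this for each required level in turn, and reduce the unused levels to $(0,0)$.
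\end{proof}

\begin{proposition}\label{reduction}
If an $m$-level hierarchical game of width $w$, disjunctive or conjunctive, has an ideal scheme with alphabet size $q$, then some $m$-level nested matroid of width $w$ has a $q$-ary code.
\end{proposition}

\begin{proof}
For $H_\exists(\mathbf n,\mathbf k)$ take the parameters \eqref{rs}, with $E_1=P_1\cup\{0\}$ and $E_i=P_i$ for $i>1$. Adding $0$ to a coalition $A$ raises the term $i=0$ in \eqref{rank} by one and leaves the other terms unchanged. So $A$ spans $0$ exactly when $k_i+|A\cap E_{>i}|\le|A|$ for some $i\ge1$, that is, when $A$ wins. Thus the game is a port of $N(\mathbf r,\mathbf s)$. A conjunctive game is a port of the dual of such a matroid. In both cases the matroid is a connected $m$-level nested matroid of width $w$, by Lemma~\ref{minors}(a). A port of a connected matroid has no dummies, so Theorem~\ref{BDthm} applies.
\end{proof}

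Note that we have dualised only matroids. We never need to turn a nonlinear scheme into a scheme for the dual game.

\subsection{Random Transversals}

Suppose that one of several letters is selected, and that each letter is uniformly distributed when it is not the selected one. If the selected letter is far from uniform, then the letters must reveal something about the selection. The next lemma makes this precise. In this subsection $\kappa\ge8$ is an integer, $\alpha\ge1$ is real, and $q\le\kappa^\alpha$.

\begin{lemma}\label{block}
Let $\tau$ be uniform on $\{1,\dots,\kappa\}$, let $V=(V_1,\dots,V_\kappa)$ take values in $Q^\kappa$, and let $Z$ be a further random variable. Suppose that, for all $u\ne t$, the letter $V_t$ is uniform on $Q$ given $\tau=u$ and any value of $Z$. Then
\[
H(V_\tau\mid Z,\tau)\ \ge\ \ln q-2\alpha\, I(\tau;Z,V)-1 .
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $\mu_t$ be the law of $(Z,V_t)$ given $\tau=t$, and let $\nu_t$ be its unconditional law. Put
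\[
\xi(z,v)=q\Pr(V_t=v\mid Z=z,\ \tau=t),
\]
with $\xi(z,v)=0$ if the condition has probability zero. Then
\[
\delta_t:=\E_{\mu_t}\ln\xi=\ln q-H(V_t\mid Z,\tau=t)\ge0 .
\]
Write $\ln^+x=\max(0,\ln x)$. Given $Z=z$ and $\tau=t$, the mean of $\ln^+(1/\xi)$ equals $q^{-1}\sum_v\xi\ln^+(1/\xi)$. This is at most $1$, because $x\ln(1/x)\le1$ for $x>0$. Hence $\E_{\mu_t}\ln^+\xi\le\delta_t+1$.

We apply \eqref{DV} to $f=\xi^{1/\alpha}$. Since $f\le q^{1/\alpha}\le\kappa$, convexity of the exponential function on $[0,\ln\kappa]$ gives
\[
f\le 1+\frac{\kappa\ln^+\xi}{\alpha\ln\kappa}\le 1+\frac{\kappa\ln^+\xi}{2\alpha}.
\]
So the mean of $f(Z,V_t)$ given $\tau=t$ is at most $1+\kappa(\delta_t+1)/(2\alpha)$. Now let $u\ne t$. Given $\tau=u$ and $Z=z$, the letter $V_t$ is uniform, so the mean of $\xi(z,V_t)$ is at most $1$. By concavity the mean of $f(z,V_t)$ is at most $1$ too. Altogether $\E_{\nu_t}f\le1+(\delta_t+1)/(2\alpha)$, and \eqref{DV} yields
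\[
\KL(\mu_t\|\nu_t)\ \ge\ \frac{\delta_t}{\alpha}-\frac{\delta_t+1}{2\alpha}=\frac{\delta_t-1}{2\alpha}.
\]
Finally, $I(\tau;Z,V)$ is the average over $t$ of the relative entropy of the law of $(Z,V)$ given $\tau=t$ with respect to the law of $(Z,V)$. By data processing it is at least the average of $\KL(\mu_t\|\nu_t)$. The average of $\delta_t$ is $\ln q-H(V_\tau\mid Z,\tau)$, and the lemma follows.
\end{proof}

A \emph{transversal} of a family of disjoint blocks is a set consisting of one element from each block.

\begin{lemma}\label{transversal}
Let a set $K$ be partitioned into $b$ blocks of size $\kappa$, and let $T$ be a uniformly random transversal. Let $V$ take values in $Q^K$, and let $Z$ be a further random variable. Suppose that, for every $t\in K$, the letter $V_t$ is uniform on $Q$ given any value of $(Z,T,V_T)$ with $t\notin T$. Then
\[
b\ln q-H(V_T\mid Z,T)\ \le\ 3\alpha\, I(T;Z,V)+b .
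\]
\end{lemma}

\begin{proof}
Let $\tau_j$ be the element of $T$ in block $j$, and put
\[
Z_j=(Z,\tau_1,V_{\tau_1},\dots,\tau_{j-1},V_{\tau_{j-1}}),\qquad
J_j=I(\tau_j;Z,V,\tau_1,\dots,\tau_{j-1}).
\]
The $\tau_j$ are independent, so the chain rule gives $\sum_jJ_j=I(T;Z,V)$. Also $I(\tau_j;Z_j,V)=J_j$.

The pair $(Z_j,\tau_j)$ is a function of $(Z,T,V_T)$, and the elements of block $j$ other than $\tau_j$ lie outside $T$. Therefore Lemma~\ref{block} applies to $\tau_j$, $Z_j$ and the letters of block $j$. It gives the first of the inequalities
\[
H(V_{\tau_j}\mid Z_j,\tau_j)\ge\ln q-2\alpha J_j-1,\qquad
H(\tau_j\mid Z_j)\ge\ln\kappa-J_j ,
\]
and the second holds because $I(\tau_j;Z_j)\le J_j$. Summing both over $j$, we obtain
\[
H(T,V_T\mid Z)\ge b\ln\kappa+b\ln q-(2\alpha+1)I(T;Z,V)-b .
\]
The left side is at most $b\ln\kappa+H(V_T\mid Z,T)$, and $2\alpha+1\le3\alpha$.
\end{proof}

\subsection{Agreement with an MDS Code}

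We call $\D\subseteq Q^F$ an \emph{MDS code of dimension $h$} if its restriction to every set $B$ of $h$ coordinates is a bijection onto $Q^B$. It need not be linear.

\begin{lemma}\label{moment}
Let $\D\subseteq Q^F$ be an MDS code of dimension $h$, let $a\ge1$, and let $\B$ be a nonempty family of $(h+a)$-element subsets of $F$. For a uniformly random $x\in Q^F$, let $\Lambda(x)$ be the number of $B\in\B$ with $x_B\in\D_B$. Then
\[
\E\Lambda=|\B|q^{-a},\qquad
\frac{\Var\Lambda}{(\E\Lambda)^2}\le q^a\Pr\bigl(|B'\setminus B|<a\bigr),
\]
where $B$ and $B'$ are independent uniformly random members of $\B$.
\end{lemma}

\begin{proof}
Since $|\D_B|=q^h$, the event $x_B\in\D_B$ has probability $q^{-a}$. Fix $B,B'\in\B$ with $|B'\setminus B|=j$, and condition on $x_B$. As $|B\cap B'|=h+a-j$, at most $q^{\max(0,j-a)}$ words of $\D$ agree with $x$ on $B\cap B'$. Each of them agrees with $x$ on $B'\setminus B$ with probability $q^{-j}$. Hence the events for $B$ and $B'$ both occur with probability at most $q^{-a-\min(a,j)}$. Their covariance is therefore at most $0$ if $j\ge a$, and at most $q^{-a}$ otherwise. It remains to sum over all pairs.
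\end{proof}

\section{Lower Bounds on the Size of the Alphabet}

\subsection{The strategy}

We work with a nested matroid having $a+1$ levels. In each of the first $a$ levels we choose at random one element fewer than the rank which that level adds. We then take two random codewords that agree on all the chosen elements. The quantity to be studied is the information which the first $a$ levels of the second word carry about the last level of the first word.

This information must be small, because forgetting the random choice in one level destroys a fixed fraction of it, apart from a small error term. It must also be large, because two distinct codewords cannot agree on a basis, and this confines the pair to an event which is very unlikely for independent words. For a small alphabet the two estimates contradict each other.

\subsection{Two random codewords}\label{two}

Fix integers $a\ge1$, $d\ge4a$, $\kappa\ge8$ and $\lambda\ge2$, and put $h=(\lambda-1)d$. Let $M(a,d,\kappa,\lambda)$ be the nested matroid with levels $E_1,\dots,E_a$ and $F=E_{a+1}$, where
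\[
|E_i|=\kappa(d-1),\quad r_i=d\quad(1\le i\le a),\qquad |F|=\lambda d=h+d,\quad r_{a+1}=h .
\]
Its rank is $ad+h$. Put $L=E_{\le a}$. If $A\subseteq E_i\cup\dots\cup E_a$ has at most $d$ elements in each level, then
\begin{equation}\label{add}
\rk(E_{<i}\cup A)=(i-1)d+|A| .
\end{equation}
Throughout this subsection we suppose that $\C$ is a $q$-ary code for $M(a,d,\kappa,\lambda)$, and that for some real $\alpha\ge1$
\begin{equation}\label{hyp}
q\le\kappa^\alpha,\qquad q^{4a}\le\lambda^d .
\end{equation}

For $i\le a$, partition $E_i$ into $d-1$ blocks of size $\kappa$ and let $T_i$ be a uniformly random transversal. The $T_i$ are chosen independently. We write $T$ for their union, and $T_{>i}$ and $T_{\ge i}$ for the partial unions. By \eqref{nested},
\begin{align}
&(T\setminus T_i)\cup F\ \text{ is independent for every } i\le a,\label{indep}\\
&T\cup B\ \text{ is a basis for every } B\subseteq F\text{ with }|B|=h+a.\label{basis}
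\end{align}

Let $X$ be a uniformly random word of $\C$, independent of $T$. Given $X$ and $T$, let $X'$ be uniformly random among the words of $\C$ that agree with $X$ on $T$. Then $X'$ is also uniform on $\C$ and independent of $T$. We put $Y=X'_L$ and
\[
D_i=I(X_F;\,Y,T_{>i})\qquad(0\le i\le a).
\]
Thus $D_a=I(X_F;Y)$.

\begin{lemma}\label{decay}
$D_a\le d+e^{-a/(3\alpha)}\,d\ln q$.
\end{lemma}

\begin{proof}
The pair $(Y,T)$ depends on $X$ only through $X_L$. So \eqref{entropy} gives
\begin{equation}\label{start}
D_0\le I(X_F;X_L)=\bigl((h+d)+ad-(ad+h)\bigr)\ln q=d\ln q .
\end{equation}
Fix $i$ with $1\le i\le a$. We shall apply Lemma~\ref{transversal} to the transversal $T_i$, with
\[
V=X'_{E_i},\qquad Z=(X_F,Y^\circ,T_{>i}),\qquad\text{where } Y^\circ=X'_{E_{<i}\cup T_{>i}} .
\]
Put $A=E_{<i}\cup T_{\ge i}$. This set contains $T$ and is determined by $T_{\ge i}$. From the definition of $X'$ we get the following.
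\begin{quote}
$(*)$ Given $(X,T,X'_A)$, the word $X'$ is uniform among the codewords with the prescribed restriction to $A$.
\end{quote}

\emph{The hypothesis of Lemma~\ref{transversal}.} If $t\in E_i\setminus T_i$, then $\rk(A\cup\{t\})=\rk(A)+1$ by \eqref{add}. By $(*)$ and \eqref{entropy}, the letter $X'_t$ is uniform given $(X,T,X'_A)$. The triple $(Z,T_i,V_{T_i})$ is a function of these data, so the hypothesis holds.

\emph{The right side of Lemma~\ref{transversal}.} The pair $(Z,V)$ is a function of $(X_F,Y,T_{>i})$, and $T_i$ is independent of $(Y,T_{>i})$. Hence
\begin{equation}\label{right}
I(T_i;Z,V)\le I(T_i;X_F,Y,T_{>i})=I(T_i;X_F\mid Y,T_{>i})=D_{i-1}-D_i .
\end{equation}

\emph{The left side of Lemma~\ref{transversal}.} We first show that $X_F$ is independent of $(Y^\circ,T)$. It is independent of $T$, so we may fix $T$. By \eqref{add}, the restrictions of a uniform codeword to $T_i$ and to $E_{<i}\cup T_{>i}$ are independent. The second of these sets contains $T\setminus T_i$. It follows that the law of $Y^\circ$ given $X$ depends only on $X_{T\setminus T_i}$. By \eqref{indep}, $X_F$ is independent of $X_{T\setminus T_i}$, and hence of $Y^\circ$.

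Next, $(*)$ shows that $Y$ and $X_F$ are independent given $(X'_A,T_{\ge i})$. As $X'_A$ consists of $Y^\circ$ and $V_{T_i}$, we obtain
\begin{equation}\label{left}
\begin{split}
D_{i-1}&=I(X_F;Y^\circ,V_{T_i},T_{\ge i})=I(X_F;V_{T_i}\mid Y^\circ,T_{\ge i})\\
&\le(d-1)\ln q-H(V_{T_i}\mid Z,T_i).
\end{split}
\end{equation}

Lemma~\ref{transversal} with $b=d-1$, together with \eqref{right} and \eqref{left}, now gives $D_{i-1}\le3\alpha(D_{i-1}-D_i)+d$. Equivalently,
\[
D_i-d\le\Bigl(1-\frac1{3\alpha}\Bigr)(D_{i-1}-d).
\]
We apply this for $i=1,\dots,a$ and use \eqref{start}.
\end{proof}

\begin{lemma}\label{large}
$D_a\ge\frac d8\ln\lambda-d$.
\end{lemma}

\begin{proof}
For $y\in\C_L$ let $\D(y)=\{z_F:z\in\C,\ z_L=y\}$. A maximal independent subset of $L$ together with any $h$ elements of $F$ is a basis. So $\D(y)$ is an MDS code of dimension $h$. Call a pair $(x,y)\in Q^F\times\C_L$ \emph{remote} if no word of $\D(y)$ agrees with $x$ in $h+a$ or more coordinates.

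Suppose that $(X_F,Y)$ is not remote. Then some codeword $z$ has $z_L=Y$ and agrees with $X$ on $h+a$ coordinates of $F$. It also agrees with $X$ on $T$. By \eqref{basis} we get $z=X$, and so $Y=X_L$. But $\rk(L)-|T|=a$, so the event $Y=X_L$ has probability $q^{-a}$. Therefore $(X_F,Y)$ is remote with probability at least $1/2$.

Now let $x$ and $y$ be independent, with the laws of $X_F$ and $Y$. By \eqref{indep}, $x$ is uniform on $Q^F$. Choose $d-a$ disjoint blocks of size $\lambda$ in $F$, and let $\B$ consist of the complements in $F$ of their transversals. These complements have $h+a$ elements. If $|B'\setminus B|<a$, then the two transversals coincide in at least $d-2a$ blocks. For independent uniform $B,B'\in\B$ this has probability at most $2^d\lambda^{2a-d}$. By Lemma~\ref{moment}, applied to each $\D(y)$, and Chebyshev's inequality, $(x,y)$ is remote with probability at most
\[
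q^a2^d\lambda^{2a-d}\le2^d\lambda^{-d/4}=:\varepsilon .
\]
Here we used $d\ge4a$ and \eqref{hyp}.

The number $D_a$ is the relative entropy of the law of $(X_F,Y)$ with respect to the law of $(x,y)$. Apply \eqref{DV} with $f=1+1/\varepsilon$ on remote pairs and $f=1$ on all others. This gives
\[
D_a\ge\frac12\ln\frac1\varepsilon-\ln2=\frac d8\ln\lambda-\Bigl(\frac d2+1\Bigr)\ln2\ge\frac d8\ln\lambda-d. \qedhere
\]
\end{proof}

Combining Lemmas~\ref{decay} and~\ref{large}, we obtain the following.

\begin{proposition}\label{core}
Let $a\ge1$, $d\ge4a$, $\kappa\ge8$ and $\lambda\ge2$ be integers, and let $\alpha\ge1$. If $M(a,d,\kappa,\lambda)$ has a $q$-ary code with $q\le\kappa^\alpha$ and $q^{4a}\le\lambda^d$, then
\[
\ln\lambda\le16+8e^{-a/(3\alpha)}\ln q .
\]
\end{proposition}

\subsection{Main Results}

The first theorem depends on nothing but the number of levels.

\begin{theorem}\label{main}
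There is an absolute constant $c>0$ such that, for $m\ge2$, every $m$-level hierarchical game $G$, disjunctive or conjunctive, satisfies
\[
q(G)\ \ge\ \exp\bigl(c\,(m/\ln m)^{1/3}\bigr).
\]
The same bound holds for $q$ whenever an $m$-level nested matroid has a $q$-ary code.
\end{theorem}

\begin{proof}
By Proposition~\ref{reduction} it is enough to prove the last statement. Put
\[
\ell=\bigl\lceil\max(\ln q,e^{25})\bigr\rceil,\quad \kappa=8,\quad \alpha=\lambda=\ell,\quad
a=\lceil3\ell\ln\ell\rceil,\quad d=\Bigl\lceil\frac{4a\ell}{\ln\ell}\Bigr\rceil .
\]
Then $d\ge4a$, $q\le e^\ell\le\kappa^\alpha$ and $q^{4a}\le e^{4a\ell}\le\lambda^d$. If $M(a,d,\kappa,\lambda)$ had a $q$-ary code, Proposition~\ref{core} would give
\[
25\le\ln\ell\le16+\frac{8\ln q}{\ell}\le24 .
\]
So this matroid is not a minor of the given one. By Lemma~\ref{minors}(c) it has more than $m$ elements. Since $d=O(\ell^2)$, we conclude that
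\[
m<8a(d-1)+\ell d=O(\ell^3\ln\ell).
\]
If $\ell\le m$, this gives $\ell=\Omega((m/\ln m)^{1/3})$, and if $\ell>m$ the same estimate is obvious. Finally, $\ell=O(\ln q)$ because $q\ge2$.
\end{proof}

\begin{example}\label{ex}
Let $G_m=H_\exists(\mathbf n,\mathbf k)$ with $\mathbf n=(2,\dots,2)$ and $\mathbf k=(2,3,\dots,m+1)$. This is an $m$-level game with $2m$ players, and $G_3$ is one of the roughly weighted games of \citet{HS}. For $m\ge2$,
\[
\exp\bigl(c\,(m/\ln m)^{1/3}\bigr)\le q(G_m)\le 2^{2m}.
\]
The upper bound comes from the usual greedy representation of the nested matroid over the field with $2^{2m}$ elements. We treat the levels in order, and choose the vectors of level $i$ in the span of the first $k_i$ unit vectors. Each new vector has to avoid at most $2^{2m}$ proper subspaces of this span, which is always possible. The rows of the resulting matrix generate an ideal scheme.

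So the largest number of levels that can be realised ideally with at most $2^\ell$ letters lies between $\lfloor\ell/2\rfloor$ and $O(\ell^3\log\ell)$, for $\ell\ge2$.
\end{example}

The second theorem concerns a fixed number of levels, each with many players.

\begin{theorem}\label{wide}
For every positive integer $\alpha$ there is a constant $c_\alpha>0$ with the following property. If $G$ is an $m$-level hierarchical game of width $w$, disjunctive or conjunctive, and $m\ge3\alpha\ln(16\alpha)+2$, then
\[
q(G)\ge c_\alpha w^\alpha .
\]
\end{theorem}

\begin{proof}
Put $q=q(G)$, $a=\lceil3\alpha\ln(16\alpha)\rceil$, $d=4a\alpha$ and $\kappa=\lambda=\lfloor w/d\rfloor$. We may assume that $\kappa>e^{32}$, since otherwise $w$ is bounded in terms of $\alpha$. The matroid $M(a,d,\kappa,\lambda)$ has $a+1\le m$ levels, each with at most $\kappa d\le w$ elements. By Proposition~\ref{reduction} and Lemma~\ref{minors}(b) it has a $q$-ary code.

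Suppose that $q\le\kappa^\alpha$. Then $q^{4a}\le\lambda^d$, and Proposition~\ref{core} gives
\[
\ln\kappa\le16+\frac{8}{16\alpha}\,\alpha\ln\kappa=16+\frac12\ln\kappa .
\]
This contradicts $\kappa>e^{32}$. Hence $q>\kappa^\alpha\ge(w/(2d))^\alpha$.
\end{proof}

For instance, the games with $n_i=2w$ and $k_i=iw$ have $n=2mw$ players and width $w$. For a fixed large $m$, their ideal schemes need $n^{\Omega(m/\log m)}$ letters as $n\to\infty$.

Theorem~\ref{main} also has a consequence for tree codes. A \emph{tree code of rate $1/2$ and length $m$} is a map $Q^m\to(Q^2)^m$ in which the $i$th output pair depends only on the first $i$ input letters. Extending the definition of \citet{Pudlak} to nonlinear maps, we call it \emph{MDS} if the following holds. Whenever two inputs first differ in position $i+1$, their outputs differ in more than $j-i$ letters of the pairs $i+1,\dots,j$, for every $j$ with $i<j\le m$.

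\begin{corollary}
Every MDS tree code of rate $1/2$ and length $m\ge2$, linear or not, has $|Q|\ge\exp(c(m/\ln m)^{1/3})$.
\end{corollary}

\begin{proof}
Let $\C$ be the set of outputs. Regard the $m$ pairs as the levels of the nested matroid with all $r_i=s_i=1$. A basis contains at least $m-i$ coordinates from the last $m-i$ pairs, so the outputs of distinct inputs cannot agree on it. Hence $|\C_A|\ge q^{\rk(A)}$ for every $A$. The reverse inequality follows from \eqref{rank}, because the first $i$ pairs take at most $q^i$ values. So $\C$ is a $q$-ary code for this matroid, and Theorem~\ref{main} applies.
\end{proof}

Thus the codes over alphabets of polynomial size asked for in Problem~1 of \citet{Pudlak} do not exist, even if linearity is dropped.

We finish with complete games. Here two nested matroids can be joined along a common first level, and a second moment argument alone gives a better exponent.

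\begin{theorem}\label{complete}
For every positive integer $p$ there is an ideal complete game $G$ with fewer than $10p^2$ players and $q(G)\ge3^p/(4p^2)$.
\end{theorem}

\begin{proof}
Let $E$ be the union of disjoint sets $L_p,\dots,L_1,U,R_1,\dots,R_p$, arranged in this order, with
\[
|U|=2p,\qquad |L_i|=|R_i|=4p-i+1 .
\]
Then $|E|\le10p^2$. Let $M$ be the transversal matroid presented by $2p$ copies of each of the sets
\[
E,\qquad L_p\cup\dots\cup L_i,\qquad R_i\cup\dots\cup R_p\qquad(1\le i\le p).
\]
These sets are intervals, and they can be listed so that both endpoints are nondecreasing. So $M$ is a lattice path matroid. The port of a lattice path matroid at its first element is a complete game; see \citet{Mo} or \citet[Section 2.5]{Padro}. Let $G$ be this port. It is ideal, because transversal matroids are representable over all sufficiently large fields.

Write $L$ and $R$ for the unions of the $L_i$ and of the $R_i$. We need three properties of $M$.
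\begin{enumerate}
\item[(i)] The restriction to $U\cup R$ is the nested matroid with levels $U,R_1,\dots,R_p$, each of which adds $2p$ to the rank. The same holds for $U\cup L$.
\item[(ii)] Any choice of $2p+1$ elements from each $L_i$ and each $R_i$ is a basis. Indeed, we can match $2p$ of the elements chosen in a level to the copies of the interval that belongs to this level, and the remaining element to a copy of $E$.
\item[(iii)] $\rk(E)=2p(2p+1)=\rk(U\cup L)+\rk(U\cup R)-\rk(U)$, by (i) and (ii).
\end{enumerate}
In (i) the inequality for $U$ is redundant, so $U$ and $R_1$ merge into one level and we get a $p$-level nested matroid. By Lemma~\ref{minors}(a) both restrictions in (i) are connected, and hence so is $M$. Theorem~\ref{BDthm} now gives a $q$-ary code $\C$ for $M$ with $q=q(G)$.

Choose independent uniformly random subsets $B_i\subseteq R_i$ of size $2p+1$. There are at least $\binom{3p+1}{p}\ge3^p$ choices for each $B_i$. In \emph{experiment $i$}, where $0\le i\le p$, we take a uniform codeword $X$, and then a uniform codeword $X'$ among those that agree with $X$ on $B_1\cup\dots\cup B_i$. Let $\mu_i$ be the law of $(X_U,X'_U)$. Then $\mu_0$ is uniform on $Q^U\times Q^U$. We claim that the total variation distance between $\mu_{i-1}$ and $\mu_i$ is at most $\frac12\sqrt{q/3^p}$.

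To see this, condition on $B_1,\dots,B_{i-1}$ and on the common restriction of $X$ and $X'$ to their union. These data have the same law in experiments $i-1$ and $i$. By (i), the set $B_1\cup\dots\cup B_{i-1}\cup R_i$ is independent. It has $2p(i+1)$ elements, so it spans $U\cup R_1\cup\dots\cup R_i$. Consequently $x=X_{R_i}$ is uniform on $Q^{R_i}$ and determines $X_U$.

Let $y$ be the restriction of $X'$ to $U\cup R_1\cup\dots\cup R_{i-1}$. It has the same law in both experiments. Its possible extensions to $R_i$ form an MDS code $\D(y)$ of dimension $2p$. In experiment $i-1$ the word $x$ is independent of $y$. In experiment $i$, given $y$ and $B_i$, it is uniform among the words whose restriction to $B_i$ lies in $\D(y)_{B_i}$. Given $y$ alone, its density with respect to the uniform law is therefore $\Lambda/\E\Lambda$, where $\Lambda$ is as in Lemma~\ref{moment}, with $a=1$ and with $\B$ the family of all choices for $B_i$. By that lemma and the Cauchy--Schwarz inequality, the two laws of $(x,y)$ are at distance at most $\frac12\sqrt{q/3^p}$. Since $(x,y)$ determines $(X_U,X'_U)$, the claim follows.

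Suppose now that $q<3^p/(4p^2)$. Then $\mu_p$ is at distance less than $1/4$ from the uniform law. So more than three quarters of all pairs $(u,u')\in Q^U\times Q^U$ have extensions to $U\cup R$ which agree in $2p+1$ coordinates of every $R_i$. By symmetry the same is true for $U\cup L$. More than half of all pairs have both properties, and so some pair with $u\ne u'$ has them.

By (iii) and \eqref{entropy}, the restrictions of a uniform codeword to $L$ and to $R$ are independent given its restriction to $U$. Hence the two extensions of $u$ combine into a codeword, and so do the two extensions of $u'$. These codewords are distinct, yet by (ii) they agree on a basis. This is a contradiction.
\end{proof}

\section{Conclusion and Further Research}

Weightedness allows a hierarchical game two nontrivial levels, and rough weightedness allows it three. We have shown that an ideal scheme with secrets of $\ell$ bits allows it only polynomially many levels in $\ell$, however the scheme is constructed. In particular, hierarchical games have no general analogue of Shamir's scheme over an alphabet of polynomial size.

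Three questions remain open. The first is the true exponent: for the games of Example~\ref{ex}, does $\ln q(G_m)$ grow linearly with $m$? The second concerns very few levels, where Theorems~\ref{main} and~\ref{wide} give nothing. We do not know whether two-level games, or even the weighted ones with $k_2=k_1+1$, always have ideal schemes over alphabets of size polynomial in the number of players. The third concerns schemes that are not ideal, to which our argument does not apply because it relies on Theorem~\ref{BDthm}. A one-bit secret can be shared in a $k$-out-of-$n$ game with shares of $O(\log n)$ bits. Must every perfect scheme for $G_m$ have a share of $m^{\Omega(1)}$ bits?

\end{document}
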